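# Predefined-Time Optimal Control of Unknown Systems via Even Convex Costs: The Half-Actuation Threshold and the Sharp Price of a Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a convex running cost, chosen without exact knowledge of the drift, can make the optimal policy of the true plant meet an assigned deadline. The plant has $n$ states and a known constant input matrix of rank $m$. Admissible costs are convex, even, positive definite, and at least quadratic in the input at zero state. They need no smoothness, homogeneity or upper growth bound.

We prove that every deadline can be enforced on some open set of linear drifts if and only if $n\le 2m$. In that case an explicit cost works for all nonlinear drifts in a fixed sector around a generic linear model. If $n>2m$, then for every open set of linear drifts, every admissible cost and every sufficiently short deadline $T$, some plant and initial state make meeting the deadline at least $cT^{5-2\lceil n/m\rceil}$ times as expensive as the optimum. This holds even if only a fixed ball must be reached, and the exponent is attained near generic models. A local obstruction holds in every $C^1$ neighborhood of a nonlinear drift if $n>3m$, or if $n>2m$ and the cost vanishes to an order greater than one. Finally, a compact family of controllable single-input linear plants admits every deadline exactly when its members share a flat output.

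## 1. Introduction

Reinforcement learning is attractive for control because the objective can be specified before the dynamics are known. Integral reinforcement learning, for example, approximates an optimal policy without a model of the drift (Vrabie and Lewis, 2009). Time-critical applications also require a settling time that is bounded independently of the initial state (Polyakov, 2012). In predefined-time control, the designer must be able to assign this bound (Jiménez-Rodríguez et al., 2017; Bingöl, 2026). A learning algorithm that converges to the optimal policy meets the requirement only if the running cost encodes it.

The usual encoding is inverse-optimal: one selects a Lyapunov function and its decay, and then computes a matching cost from the model (Haddad and L'Afflitto, 2016; Jiménez-Rodríguez et al., 2017). Vu (2026) applies this idea to unknown plants. The drift is identified up to a small error, the cost is built from the estimate, and practical predefined-time convergence is obtained on a compact set. For a constant input matrix, that construction requires full actuation (Remark 2).

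A direct approach was recently developed by Weng et al. (2026a,b). They prove finite-time convergence of optimal trajectories for a known integrator chain with a convex homogeneous cost, and list fixed-time convergence and robustness to model errors as future work. For quadratic costs, cheap-control theory shows that the zeros of the penalized output limit performance (Kwakernaak and Sivan, 1972; Francis, 1979). Westenbroek et al. (2022) connect this limitation to value iteration. These results concern a given plant and a given form of cost.

They leave a prior question unanswered. If identification leaves a small but nonzero uncertainty, does any convex cost enforce the deadline on all remaining plants? We show that the answer depends on the proportion of actuated states. Below one half, no finite identification accuracy makes all deadlines assignable by an admissible cost.

The difficulty is that the cost may depend on the deadline and may penalize different directions at different scales. We measure it by a nonlinear analogue of its $m$-th largest eigenvalue. At every scale, some plant in the family has zeros in the most heavily penalized directions. Meeting the deadline cheaply then forces this eigenvalue to grow more slowly than the input penalty allows.

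For the admissible costs of Definition 1, the paper establishes three results.

1. **A threshold.** Every deadline is enforceable on some open set of linear drifts exactly when $n\le2m$ (Corollary 1). The enforcing cost is explicit and tolerates sector-bounded nonlinear model errors (Theorem 1).

2. **The sharp price below the threshold.** For $n>2m$, the minimax ratio of deadline-constrained cost to optimal cost has exact order $T^{5-2\lceil n/m\rceil}$, as $T\to0$, on small balls around generic linear models (Theorem 2). Theorem 3 gives a local lower bound around any $C^1$ drift, with an exponent depending on the order of the cost at the origin.

3. **The information that must be exact.** For compact families of controllable single-input linear plants, a common flat output is necessary and sufficient (Theorem 4). With unstructured error and $n\ge3$, a deadline $T$ requires accuracy $O(T^{n-2})$ (Corollary 2).

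*Notation:* The Euclidean norm is $|\cdot|$ and the induced norm is $\|\cdot\|$. A semicolon denotes vertical stacking. We write
$$w=(x;u),\qquad N=n+m,\qquad \nu=\lceil n/m\rceil .$$
The compact set of $j\times N$ matrices with orthonormal rows is $\mathcal S_j$. The set $\mathcal S_0$ contains only the empty matrix, whose kernel is $\mathbb R^N$. The orthogonal projection onto $(\operatorname{Im}B)^\perp$ is $\pi$. A property is *generic* if it holds outside the zero set of a nonzero polynomial. The constant $K$ may change from line to line.

## 2. Problem Formulation and Geometry of Convex Costs

### 2.1. Problem Formulation

The plants under study have the form
$$\dot x=f(x)+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

**Assumption 1.** The matrix $B$ has rank $m$, and $f$ is locally Lipschitz with $f(0)=0$. The designer knows a family $\mathcal F$ that contains the plant.

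The matrix $B$ is common to the family unless stated otherwise. A linear plant, $f(x)=Ax$, is then identified with $A$. A *process* is a pair $w=(x;u)$ satisfying (1), with $u$ locally integrable.

**Definition 1 (Admissible cost).** A function $\ell:\mathbb R^N\to[0,\infty)$ is *admissible* if it is convex, positive definite and even, $\ell(-w)=\ell(w)$, and if $\ell(0,u)\ge c_\ell|u|^2$ for some $c_\ell>0$.

Convexity and $\ell(0)=0$ give
$$\ell(\theta w)\le\theta\,\ell(w),\qquad 0\le\theta\le1. \tag{2}$$
For a given plant, take the following infima over processes starting at $x_0$:
$$V(x_0)=\inf\int_0^\infty\ell(w)\,dt,\qquad 
V^{T,r}(x_0)=\inf_{|x(T)|\le r}\int_0^T\ell(w)\,dt .$$
Put $V^T=V^{T,0}$. Then $V^T\ge V$.

**Definition 2 (Enforced deadline and its price).** A cost *enforces* $T$ on $\mathcal F$ if, for every plant in $\mathcal F$ and every initial state, $V$ is finite and attained, and every optimal state trajectory vanishes for $t\ge T$.

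The *price* $P(\mathcal F,T)\in[1,\infty]$ is the infimum of all $\kappa\ge1$ for which some admissible cost satisfies $V^T\le\kappa V$ for every plant in $\mathcal F$.

**Remark 1.** The cost may depend on $T$ and $\mathcal F$, and hence on an identified model and its error bound. If an admissible cost enforces $T$, then $P(\mathcal F,T)=1$. If instead $V^{T,r}(x_0)>\kappa V(x_0)$, every policy within a factor $\kappa$ of optimal at $x_0$ has $|x(T)|>r$. Such a bound applies however the policy was learned.

**Remark 2.** Vu (2026) uses costs $L_1(x)u+L_2(x)+u^\top Ru$ with $L_1(0)=0$ and $L_2(0)=0$. These are admissible whenever they are convex, even and positive definite, and are not covered otherwise.

For constant $B$, the feasibility assumption of that paper requires $B^\top\nabla V_d\neq0$ away from the origin, where $V_d$ is positive definite. This forces $m=n$. Otherwise, take a small nonzero $x\perp\operatorname{Im}B$ and minimize $V_d$ over the part of $x+\operatorname{Im}B$ in a fixed ball. The minimizer is interior and nonzero, and $B^\top\nabla V_d$ vanishes there.

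### 2.2. Growth Profile of an Admissible Cost

Define
$$\Lambda(\rho)=\min_{C'\in\mathcal S_{m-1}}\ \max\{\ell(w):C'w=0,\ |w|\le\rho\}. \tag{3}$$
For $\ell=w^\top Qw$, the Courant–Fischer formula shows that $\Lambda(\rho)/\rho^2$ is the $m$-th largest eigenvalue of $Q$.

We use the theorem of John (1948): every origin-symmetric convex body $\mathcal K\subset\mathbb R^N$ contains a centered ellipsoid $\mathcal E$ with $\mathcal K\subset\sqrt N\,\mathcal E$.

**Lemma 1 (Growth and dominant directions).** *Let $\ell$ be admissible and let $\theta>1$.*

*(i) We have $\Lambda(\rho)\ge c_\ell\rho^2$ and $\limsup_{\rho\to\infty}\Lambda(\theta\rho)/\Lambda(\rho)\ge\theta^2$.*

*(ii) If $\ell(w)=O(|w|^a)$ as $w\to0$, then $\limsup_{\rho\to0}\Lambda(\theta\rho)/\Lambda(\rho)\ge\theta^a$.*

*(iii) For every $\rho>0$ there is $C\in\mathcal S_m$ such that*
$$|Cw|\le\sqrt N\rho\Big(1+\frac{2\ell(w)}{\Lambda(\rho)}\Big)\qquad\text{for all }w. \tag{4}$$

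*Proof.* (i) The kernel of $C'$ has dimension $n+1$, so it contains a nonzero vector $(0;u)$. This gives the first bound. If $\Lambda(\theta\rho)\le\beta\Lambda(\rho)$ for all $\rho\ge\rho_0$, with $\beta<\theta^2$, then $\Lambda(\theta^j\rho_0)\le\beta^j\Lambda(\rho_0)$. This contradicts the first bound.

(ii) The same inequality for all $\rho\le\rho_0$, with $\beta<\theta^a$, gives $\Lambda(\theta^{-j}\rho_0)\ge\beta^{-j}\Lambda(\rho_0)$. This contradicts $\Lambda(\rho)=O(\rho^a)$.

(iii) Apply John's theorem to $\mathcal K=\{\ell\le\Lambda(\rho)/2\}$, and let $a_1\le\dots\le a_N$ be the semi-axes of $\mathcal E$. If $a_m\ge\rho$, then $\mathcal K$ contains the ball of radius $\rho$ in the span of the last $n+1$ axes, contrary to (3). Hence $a_m<\rho$.

Let the rows of $C$ be the first $m$ axis directions. Then $|Cw|\le\sqrt N\rho$ on $\mathcal K$. By (2), the vector $w/(1+2\ell(w)/\Lambda(\rho))$ lies in $\mathcal K$ for every $w$, which gives (4). ∎

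## 3. Predefined-Time Cost Design under Half Actuation

Write $x=x_1+Bx_2$, where $x_1=\pi x$ and $x_2=(B^\top B)^{-1}B^\top x$. For $R\succ0$ and $M\ge1$, set $\ell_M=q_M(x)+u^\top Ru$ with
$$q_M(x)=(M^2|x_1|)^4+(M^2|x_1|)^{4/3}+(M|x_2|)^{8/3}+(M|x_2|)^{8/5}. \tag{5}$$
This cost is admissible and contains no drift term.

The analysis in this section combines two known ideas. One is to use different homogeneous weights at zero and at infinity (Andrieu et al., 2008). The other is to bound the value function by the running cost (Grimm et al., 2005; Coron et al., 2020; Weng et al., 2026a).

**Theorem 1 (Exact deadlines for unknown drifts).** *Suppose that $\operatorname{rank}[B,\ A_0B]=n$, and fix $R\succ0$. There are $\delta,K_0>0$ such that, for every $T>0$ and $M\ge K_0\max\{1,1/T\}$, the cost $\ell_M$ enforces $T$ on the family of all plants (1) satisfying*
$$|f(x)-A_0x|\le\delta|x|\qquad\text{for all }x .$$

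*Proof.* The map $G=\pi A_0B$ is onto $(\operatorname{Im}B)^\perp$. Let $G^+$ be a right inverse, and choose $\delta>0$ with $\delta\|B\|\|G^+\|\le1/2$. There is a constant $L$, common to the family, such that
$$|\dot x_1-Gx_2|\le L|x_1|+\delta\|B\||x_2|,\qquad |\dot x_2-u|\le L(|x_1|+|x_2|).$$
Take $M\ge\max\{1,4L\}$. All constants below are independent of $M$, the plant and the initial state.

Fix $x_0\ne0$ and put
$$\lambda=q_M(x_0),\quad \omega=M\max\{\lambda,\lambda^{-1}\}^{1/8},\quad z_1=\frac{\omega^2x_1}{\sqrt\lambda},\quad z_2=\frac{\omega x_2}{\sqrt\lambda}.$$
Then
$$M^2|x_1|=\min\{\lambda^{1/4},\lambda^{3/4}\}|z_1|,\qquad M|x_2|=\min\{\lambda^{3/8},\lambda^{5/8}\}|z_2|. \tag{6}$$
In particular, $|z_1(0)|,|z_2(0)|\le1$.

Set $\zeta=z_2+G^+z_1$ and apply $u=-\beta\sqrt\lambda\,\zeta$. With primes denoting derivatives in $\tau=\omega t$,
$$z_1^\top z_1'\le-\tfrac14|z_1|^2+K|z_1||\zeta|,\qquad 
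\zeta^\top\zeta'\le-\beta|\zeta|^2+K|\zeta|(|z_1|+|\zeta|),$$
where $K$ does not depend on $\beta$. For a large fixed $\beta$, the quantity $|z_1|^2+|\zeta|^2$ therefore decays at least as fast as $e^{-\tau/4}$. By (6), this process has $\ell_M\le K\lambda e^{-\tau/8}$. Integrating in $t$ gives
$$V(x_0)\le\frac{K_1\lambda}{\omega}=\frac{K_1}{M}\min\{q_M(x_0)^{7/8},\,q_M(x_0)^{9/8}\}. \tag{7}$$

Along a minimizing sequence the inputs are bounded in $L^2$. Since $f$ has linear growth, the states are bounded in $H^1$ on bounded intervals. A subsequence converges weakly in $u$ and locally uniformly in $x$. By lower semicontinuity, its limit is an optimal process.

Along any optimal process, $V(x(t))=\int_t^\infty\ell_M$. By (7), $W=MV(x(t))/K_1$ satisfies
$$\dot W\le-\frac M{K_1}\max\{W^{8/9},W^{8/7}\}\qquad\text{almost everywhere}. \tag{8}$$
Thus $W$, and with it $x$, vanishes after time
$$\frac{K_1}M\Big(\int_0^1s^{-8/9}ds+\int_1^\infty s^{-8/7}ds\Big)=\frac{16K_1}M .$$
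Take $K_0=\max\{1,4L,16K_1\}$. ∎

**Remark 3.** Inequality (8) is the two-power decay that inverse-optimal designs prescribe for a nominal model. Here it holds for the true value function of every plant in the family, and $\delta$ does not depend on $T$.

## 4. Predefined-Time Limitations below Half Actuation

### 4.1. A Lower Bound at Every Scale

In this subsection the plants are linear, and $B$ may vary within the family. For $C\in\mathcal S_m$, define the $N\times N$ system matrix
$$\Pi(s)=\big([\,sI-A,\ -B\,];\,C\big).$$
Polynomial solutions of equations in $\Pi(s)$ represent impulsive processes, as in singular control (Hautus and Silverman, 1983).

**Definition 3 (Exposing plant).** Let $k\ge0$ be an integer. A plant $(A,B)$ *exposes* $(C,C')\in\mathcal S_m\times\mathcal S_{m-1}$ *to order $k$* if the following hold for some $\sigma\ge1$.

- **(E1)** The matrix $\Xi=\big([\,A+\sigma I,\ B\,];\,C'\big)$ has rank $N-1$. Let $w_*=(x_*;u_*)$ be a unit vector spanning its kernel.
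- **(E2)** If $\Pi(s)w(s)=(\gamma x_*;y(s))$, where $\gamma\in\mathbb R$ and $w,y$ are real polynomial vectors with $\deg y<k$, then $\gamma$, $w$ and $y$ all vanish.

For $k=0$, the degree condition means $y=0$. Condition (E1) makes $e^{-\sigma t}w_*$ a process lying in $\ker C'$. Moreover $x_*\ne0$, because $B$ is injective.

**Lemma 2 (Generic exposure).** *Fix $B$, and let $n>(k+2)m$. For each pair $(C,C')$, a generic matrix $A$ exposes that pair to order $k$.*

The proof is given in Appendix A.

**Lemma 3 (Uniform output estimate).** *Suppose that every pair $(C,C')$ is exposed to order $k$ by some member of $\mathcal F$. Then there are a finite subfamily $\mathcal F_0$ and $c_0\in(0,1]$ with the following property.*

*For each pair, some plant in $\mathcal F_0$ has a process $e^{-\sigma t}w_*$ with $\sigma\ge1$, $|w_*|=1$ and $C'w_*=0$. Moreover, every process of that plant with $x(0)=\rho x_*$, $\rho>0$, satisfies*
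$$c_0\rho\le T^k\int_0^T|Cw|\,dt+|x(T)|,\qquad 0<T\le1. \tag{9}$$

*Proof.* Fix a pair and a plant exposing it. By (E2), $\Pi$ has no nonzero polynomial kernel vector, so $\det\Pi\not\equiv0$. Let $\Gamma=\{|s|=s_0\}$ enclose all roots of $\det\Pi$. For $\gamma\in\mathbb R$ and $\deg y<k$, put
$$I_j(\gamma,y)=\oint_\Gamma s^j\,\Pi(s)^{-1}(\gamma x_*;y(s))\,ds,\qquad j\ge0 .$$
If all $I_j$ vanish, the Laurent expansion of $\Pi^{-1}(\gamma x_*;y)$ at infinity has no negative powers. That rational function is then a polynomial, and (E2) gives $(\gamma,y)=0$.

The pairs $(\gamma,y)$ form a finite-dimensional space. Hence, for some $j_0$ and $c_1>0$,
$$\sum_{j\le j_0}|I_j(\gamma,y)|\ge2c_1(|\gamma|+|y|), \tag{10}$$
where $|y|$ is the norm of the coefficient vector.

Keep the plant, $\sigma$ and $\Gamma$ fixed, and vary $(C,C')$ in a small neighborhood. The matrix $\Xi$ retains full row rank, $w_*$ can be chosen continuously, and $\Pi^{-1}$ stays bounded on $\Gamma$ and varies continuously. Thus (10) holds throughout the neighborhood with $c_1$ in place of $2c_1$.

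Now take a process with $x(0)=\rho x_*$. The function $\hat w(s)=\int_0^Te^{-st}w(t)\,dt$ is entire, and integration by parts gives
$$\Pi(s)\hat w(s)=\big(\rho x_*-e^{-sT}x(T);\ C\hat w(s)\big).$$
Let $y$ consist of the terms of degree less than $k$ in the Taylor series of $C\hat w$ at zero. On $\Gamma$,
$$|C\hat w-y|\le e^{s_0}(s_0T)^k\int_0^T|Cw|\,dt .$$
Since $\oint_\Gamma s^j\hat w\,ds=0$,
$$I_j(\rho,y)=\oint_\Gamma s^j\,\Pi(s)^{-1}\big(e^{-sT}x(T);\ y-C\hat w\big)\,ds .$$
Inserting this into (10) proves (9) on the neighborhood. Finitely many such neighborhoods cover $\mathcal S_m\times\mathcal S_{m-1}$. ∎

**Proposition 1 (Scale inequality).** *Under the hypothesis of Lemma 3, there is $c\in(0,1)$ with the following property. For every admissible cost, $T\in(0,1]$ and $\rho>0$, some plant in $\mathcal F_0$ and some $x_0$ with $0<|x_0|\le\rho$ satisfy*
$$V(x_0)\le\Lambda(\rho),\qquad V^{T,c\rho}(x_0)\ge\frac T2\,\Lambda\big(c\rho T^{-k-1}\big). \tag{11}$$
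*The first bound is realized by a process with $|x(t)|\le\rho$ for all $t$.*

*Proof.* Set $c=c_0/(2\sqrt N+1)$ and $\rho'=c\rho T^{-k-1}$. Let $C'$ attain the minimum in (3) at radius $\rho$, and let $C$ satisfy (4) at radius $\rho'$. Take the plant and the vector $w_*$ supplied by Lemma 3, and put $x_0=\rho x_*$.

By (2), the process $\rho e^{-\sigma t}w_*$ costs at most $\ell(\rho w_*)/\sigma\le\Lambda(\rho)$.

Next, let a process from $x_0$ have cost $J$ on $[0,T]$ and satisfy $|x(T)|\le c\rho$. Combining (9) with (4) gives
$$(2\sqrt N+1)c\rho\le\sqrt N\,c\rho\Big(1+\frac{2J}{T\Lambda(\rho')}\Big)+c\rho .$$
Hence $J\ge T\Lambda(\rho')/2$. ∎

### 4.2. The Minimax Price of a Deadline

**Theorem 2 (Sharp price).** *Fix $B$ and let $n>2m$.*

*(i) For every nonempty open set $\mathcal F$ of matrices $A$, there are $c_*,T_0>0$ and a finite subset $\mathcal F_0$ with the following property. For every admissible cost, $T<T_0$ and $r\ge0$, some plant in $\mathcal F_0$ and some $x_0\ne0$ satisfy*
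$$V^{T,r}(x_0)\ge c_*T^{5-2\nu}\,V(x_0),\qquad V^{T,r}(x_0)>0. \tag{12}$$

*(ii) Let $A_0$ satisfy the generic conditions*
$$\operatorname{rank}[B,\ A_0B]=2m,\qquad \operatorname{rank}[B,\dots,A_0^{\nu-1}B]=n .$$
*For every sufficiently small open ball $\mathcal F$ centered at $A_0$, there are $c_*,K,T_0>0$ such that*
$$c_*T^{5-2\nu}\le P(\mathcal F,T)\le KT^{5-2\nu},\qquad 0<T<T_0 .$$

*Proof.* (i) Put $k=\nu-3\ge0$, so that $(k+2)m<n$. Generic sets are dense, so Lemma 2 verifies the hypothesis of Lemma 3. Let $T_0=c^{1/(k+1)}$. For $T<T_0$ we have $\theta=cT^{-k-1}>1$.

By Lemma 1(i), there is a positive $\rho\ge r/c$ with $\Lambda(\theta\rho)\ge\theta^2\Lambda(\rho)/2$. Proposition 1 then gives
$$V^{T,r}(x_0)\ge\frac{T\theta^2}4\Lambda(\rho)\ge\frac{c^2}4T^{-2k-1}V(x_0). \tag{13}$$
Since $-2k-1=5-2\nu$ and $\Lambda(\rho)>0$, this proves (12).

(ii) Only the upper bound remains. Choose the ball so that both rank conditions hold on its closure. The constants below are uniform on that closure and for $T\le1$. Use the admissible cost
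$$\ell=|\pi x|^2+T^2|x|^2+T^4|u|^2,$$
and write $v=V(x_0)^{1/2}$.

*Step 1: the value controls the initial state.* Every absolutely continuous $g$ satisfies
$$|g(0)|^2\le\frac2\tau\int_0^\tau|g|^2dt+2\tau\int_0^\tau|\dot g|^2dt .$$
Let $\pi_A$ be the orthogonal projection onto $(\operatorname{Im}[B,\ AB])^\perp$. Apply this inequality along an arbitrary process from $x_0$ in three ways:

- to $g=x$ with $\tau=T$;
- to $g=\pi x$ with $\tau=T$, using $\dot g=\pi Ax$;
- to $g=\pi_Ax$ with $\tau=1$, using $|g|\le|\pi x|$ and $\dot g=\pi_AA\pi x$.

Taking the infimum over processes yields
$$|x_0|\le KT^{-3/2}v,\qquad|\pi x_0|\le KT^{-1/2}v,\qquad|\pi_Ax_0|\le Kv .$$
The matrices $[B,\ AB]$ and $\pi AB$ are uniformly injective. Therefore
$$x_0=Ba_0+ABa_1+\pi_Ax_0,\qquad|a_0|\le KT^{-3/2}v,\quad|a_1|\le KT^{-1/2}v .$$

*Step 2: steering to the origin.* Taylor's formula gives
$$e^{At}x_0=Ba_0+AB(a_1+ta_0)+\eta(t),$$
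where $T^i|\eta^{(i)}(t)|\le Kv$ for $0\le t\le T$ and $0\le i\le\nu$.

Let $\chi(t)=\chi_0(t/T)$, where $\chi_0$ is smooth, equal to one near $0$ and equal to zero near $1$. Apply a bounded right inverse of $[B,\dots,A^{\nu-1}B]$ to $\eta$. This produces smooth functions $b_j$, supported in $(0,T)$, with
$$\dot\chi\,e^{At}x_0=\sum_{j=0}^{\nu-1}A^jBb_j,\qquad |b_j^{(i)}|\le K\beta_jT^{-i-1}v\quad(i\le\nu).$$
Here $\beta_0=T^{-3/2}$, $\beta_1=T^{-1/2}$, and $\beta_j=1$ for $j\ge2$. Define
$$x=\chi e^{At}x_0+\sum_{0\le i<j<\nu}A^iB\,b_j^{(j-1-i)},\qquad u=\sum_{j=0}^{\nu-1}b_j^{(j)} .$$
Applying $d/dt-A$ to the terms with a fixed $j$ gives the telescoping sum $Bb_j^{(j)}-A^jBb_j$. Thus $(x;u)$ is a process with $x(0)=x_0$ and $x(T)=0$.

The projection $\pi$ removes all terms with $i=0$. Since $\nu\ge3$, it follows that
$$|\pi x|\le KT^{2-\nu}v,\qquad|x|\le KT^{1-\nu}v,\qquad|u|\le KT^{-\nu}v .$$
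The cost of this process is therefore at most $KT^{5-2\nu}v^2$. ∎

**Corollary 1 (Half-actuation threshold).** *Fix $B$ of rank $m$. There is a nonempty open set of matrices $A$ on which every $T>0$ is enforced by some admissible cost if and only if $n\le2m$.*

*Proof.* If $n\le2m$, a generic $A_0$ satisfies the hypothesis of Theorem 1. If $n>2m$, Theorem 2(i) gives $P(\mathcal F,T)>1$ for small $T$. ∎

**Remark 4.** For a generic plant, the worst-case minimum input energy needed to steer a unit state to the origin in time $T$ has order $T^{1-2\nu}$ (Seidman, 1988). Relative to the fixed cost $|x|^2+|u|^2$, the best admissible design therefore gains exactly four powers of $T$ when $n>2m$.

The lower bound also covers nonconvex costs $\tilde\ell$ with $\ell\le\tilde\ell\le\beta\ell$ for some admissible $\ell$. In that case $c_*$ is replaced by $c_*/\beta$.

### 4.3. Nonlinear Drifts on a Compact Operating Domain

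Theorem 2(i) uses large initial states. The next result gives an obstruction inside every neighborhood of the origin.

**Theorem 3 (Local obstruction).** *Let $n>2m$, let $f_0$ be a $C^1$ drift with $f_0(0)=0$, and let $\delta>0$. There are $c_*,T_0>0$ and finitely many $C^1$ drifts $f$, with $f(0)=0$ and $\sup_x\|Df-Df_0\|\le\delta$, such that the following holds.*

*Let $\ell$ be admissible with $\ell(w)=O(|w|^a)$ at the origin, where $1\le a\le2$, and let $T<T_0$. Then one of these plants has nonzero states $x_0$, arbitrarily close to the origin, with*
$$V^T(x_0)\ge c_*T^{1-a(\nu-2)}V(x_0),\qquad V^T(x_0)>0 .$$

By (2), every admissible cost qualifies with $a=1$. The factor diverges as $T\to0$ whenever $a>1$ or $n>3m$.

*Proof.* Let $A_0=Df_0(0)$. Apply Lemmas 2 and 3, with $k=\nu-3$, to the ball $\|A-A_0\|<\delta/8$. Choose $r_0$ such that $\|Df_0(x)-A_0\|\le\delta/8$ for $|x|\le3r_0$.

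Let $\psi:\mathbb R^n\to[0,1]$ be smooth, equal to one for $|x|\le r_0$, equal to zero for $|x|\ge3r_0$, and such that $|\nabla\psi|\le1/r_0$. For $A\in\mathcal F_0$, define
$$f(x)=f_0(x)+\psi(x)\big(Ax-f_0(x)\big).$$
Then $\|Df-Df_0\|\le\delta/4+3\delta/4=\delta$, and $f(x)=Ax$ for $|x|\le r_0$.

On the shell $r_0/2\le|x|\le r_0$, positive definiteness and (2) give $|\dot x|\le K|w|\le K'\ell(w)$. Crossing the shell therefore costs at least some $c_2>0$, which depends on $\ell$. A process that starts in $|x|\le r_0/2$ and does not cross the shell is a process of the linear plant.

Put $\theta=cT^{2-\nu}$ and $T_0=c^{1/(\nu-2)}$. For $\rho\le r_0/2$, Proposition 1 gives one of the nonlinear plants and a state with $0<|x_0|\le\rho$ such that
$$V(x_0)\le\Lambda(\rho),\qquad V^T(x_0)\ge\min\{c_2,\ T\Lambda(\theta\rho)/2\}.$$
For small $\rho$ the minimum is the second term. By Lemma 1(ii), $\Lambda(\theta\rho)\ge\theta^a\Lambda(\rho)/2$ along a sequence $\rho\to0$. One plant occurs infinitely often along this sequence. Since $c^a\ge c^2$, the claim holds with $c_*=c^2/4$. ∎

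### 4.4. Single-Input Families

A nonzero row $h$ is a *flat output* of a controllable single-input pair $(A,b)$ if $hA^jb=0$ for $0\le j\le n-2$; see Lévine and Nguyen (2003). In this subsection both $A$ and $b$ may be uncertain.

**Theorem 4 (Flat-output criterion).** *Let $\mathcal F$ be a compact family of controllable single-input pairs.*

*(i) If its members have a common flat output, every $T>0$ is enforced on $\mathcal F$ by an admissible cost.*

*(ii) Otherwise, there are $c_*,T_0>0$ such that $P(\mathcal F,T)\ge c_*/T$ for all $T<T_0$.*

*Proof.* (i) Let $y=hx$ be the common flat output. For each plant, $(y,\dot y,\dots,y^{(n-1)})$ is a linear coordinate system, and
$$y^{(n)}=hA^nx+hA^{n-1}b\,u .$$
By compactness, these coordinate changes and the coefficient of $u$ are uniformly bounded, together with their inverses. For $M\ge1$, take
$$\ell=M^{2n}Q(|y|)+|x|^2+u^2,\qquad Q(\rho)=\rho^{3/2}+\rho^4. \tag{14}$$
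Optimal processes exist, as in Theorem 1. For $\rho>0$, define
$$\omega(\rho)=M\Big(\frac{Q(\rho)}{\rho^2}\Big)^{1/(2n)}\ge1,\qquad E(\rho)=\rho^2\omega^{2n-1}=\frac{M^{2n}Q(\rho)}{\omega},$$
and let $X_\rho=\{x:|y^{(i)}|\le\rho\omega^i,\ 0\le i<n\}$. The function $E$ increases from $0$ to $\infty$ and satisfies $E(2\rho)\le16E(\rho)$. We prove two estimates, with constants independent of $M$, $\rho$ and the plant.

First, $V\le K_1E(\rho)$ on $X_\rho$. Indeed, the feedback imposing $(d/dt+\omega)^ny=0$ gives $|y^{(i)}|\le K\rho\omega^ie^{-\omega t/2}$ for $i\le n$. Its running cost is at most $K\rho^2\omega^{2n}e^{-\omega t/2}$.

Second, there is $\varepsilon\in(0,1)$ such that a process costing at most $\varepsilon E(\rho)$ on $[t_0,t_0+1/\omega]$ lies in $X_\rho$ on that interval. To see this, put $Y(\tau)=y(t_0+\tau/\omega)/\rho$ on $[0,1]$. The quadratic terms of (14) give $\|Y^{(n)}\|_{L^2}^2\le K\varepsilon$. Jensen's inequality gives $Q(\rho\|Y\|_{L^1})\le\varepsilon Q(\rho)$, so $\|Y\|_{L^1}\le\varepsilon^{1/4}$. Taylor's formula and equivalence of norms on polynomials of degree less than $n$ yield
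$$\max_{i<n}\|Y^{(i)}\|_{L^\infty}\le K\big(\|Y\|_{L^1}+\|Y^{(n)}\|_{L^2}\big).$$
The right side is at most one for small $\varepsilon$.

Let $J=\lceil16K_1/\varepsilon\rceil$, and suppose that an optimal process has $V(x(t_0))\le K_1E(2\rho)$. One of the next $J$ intervals of length $1/\omega(\rho)$ costs at most $\varepsilon E(\rho)$. By the two estimates, $V\le K_1E(\rho)$ from time $t_0+J/\omega(\rho)$ onward. Summing over $\rho=2^j$ bounds the settling time by
$$\frac JM\sum_{j\in\mathbb Z}\big(2^{-j/2}+4^j\big)^{-1/(2n)}.$$
The series converges, so this bound is at most $T$ for large $M$.

(ii) We show that every $C\in\mathcal S_1$ is exposed to order zero. For a plant in $\mathcal F$, let
$$\varphi(s)=\big(\operatorname{adj}(sI-A)b;\ \det(sI-A)\big).$$
In controller canonical coordinates, $\varphi=(1;s;\dots;s^{n-1};\det(sI-A))$. Hence $\varphi(s)$ never vanishes and spans $\ker[\,sI-A,\ -b\,]$. The polynomial $d=C\varphi$ is constant exactly when $C=[h,\ 0]$ with $h$ a flat output.

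Since there is no common flat output, $d$ is nonconstant for some plant. Choose $\sigma\ge1$ with $d(-\sigma)\ne0$. Then (E1) holds with $w_*$ proportional to $\varphi(-\sigma)$, and $Cw_*\ne0$.

Suppose that $\Pi w=(\gamma x_*;0)$ with $w$ polynomial. Since $\Pi(s)w_*=((s+\sigma)x_*;Cw_*)$,
$$\Pi(s)\big[(s+\sigma)w(s)-\gamma w_*\big]=(0;\,-\gamma Cw_*).$$
The vector in brackets equals $p(s)\varphi(s)$, and $p$ is a polynomial because $\varphi$ never vanishes. Thus $pd=-\gamma Cw_*$. As $d$ is nonconstant, we get $p=0$, then $\gamma=0$, and then $w=0$. This proves (E2). The derivation of (13), with $k=0$, completes the proof. ∎

**Corollary 2 (Required identification accuracy).** *Let $(A_0,b)$ be controllable, with $n\ge3$. There is a constant $K$ such that, if an admissible cost enforces $T$ on $\{A:\|A-A_0\|\le\delta\}$, then $\delta\le KT^{n-2}$.*

*Proof.* Linear changes of state coordinates and linear feedback transformations preserve admissibility. We may therefore take $(A_0,b)$ to be the integrator chain. The transformed family contains the two plants
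$$\dot x_1=x_2+\epsilon x_n,\qquad \dot x_i=x_{i+1}\ \ (1<i<n),\qquad\dot x_n=u, \tag{15}$$
with $\epsilon\in\{0,c'\delta\}$, where $c'>0$ depends only on $(A_0,b)$. Their flat outputs are the multiples of $x_1-\epsilon x_{n-1}$, so none is common to both.

Let $\tau^{n-2}=c'\delta$. Rescale time by $\tau$, and replace $x_i$ by $\tau^{i-1}x_i$ and $u$ by $\tau^nu$. This gives the fixed pair $\epsilon\in\{0,1\}$, an admissible cost, and the deadline $T/\tau$. By Theorem 4(ii), $T/\tau$ is bounded below by a positive constant depending only on $n$. ∎

## 5. Illustrative Example

Take (15) with $n=3$, and use the cost (14) with $x_1$ as the penalized output.

### 5.1. Case A: $\epsilon=0$

The output $x_1$ is flat. By the proof of Theorem 4(i), every optimal trajectory reaches the origin by time $K/M$. Increasing $M$ assigns any deadline.

### 5.2. Case B: $\epsilon>0$

The flat output is now $z=x_1-\epsilon x_2$, and $\epsilon\dot z=x_1-z$. Start from $x_0=(0;-\rho/\epsilon;\rho/\epsilon^2)$. The process with $z=\rho e^{-t/\epsilon}$ has $x_1\equiv0$, so $V(x_0)\le K_\epsilon\rho^2$ for every $M$.

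The optimal process therefore satisfies $\|x_1\|_{L^4}\le K_\epsilon\sqrt\rho$. Variation of constants and Hölder's inequality give
$$z(t)\ge\rho e^{-t/\epsilon}-K_\epsilon\sqrt\rho .$$
Entering a fixed ball thus takes time at least $(\epsilon/2)\log\rho-O(1)$. An arbitrarily small model error removes every uniform deadline for this cost. By the proof of Corollary 2, no other admissible cost enforces a deadline below a fixed multiple of $\epsilon$ on both plants.

## 6. Conclusion

For a known constant input matrix, admissible convex costs can encode arbitrary deadlines on some open set of linear drifts exactly when at least half of the states are actuated. Below that threshold, the minimax price of a short deadline near a generic model has order $T^{5-2\lceil n/m\rceil}$. The obstruction lies in the optimal policy itself, so faster or more accurate critic learning cannot remove it. For compact families of controllable single-input linear plants, it disappears precisely when a flat output is known exactly.

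Three questions are not settled here:

- whether a sufficiently long deadline can be enforced on an open set when $n>2m$;
- what happens near nongeneric models with $n\le2m$ and $\operatorname{rank}[B,\ A_0B]<n$;
- what can be achieved by costs that are not comparable to an even convex function.

## Appendix A. Proof of Lemma 2

Take $\sigma=1$ and write $C=[C_x,\ D]$. Define
$$S=B\ker D,\qquad U=\{x\in S:C_xx\in\operatorname{Im}D\},\qquad Z=\operatorname{Im}D+C_xS .$$
Then $\dim Z=\operatorname{rank}D+\dim S-\dim U=m-\dim U$. Choose a linear map $g:U\to\mathbb R^m$ with $C_xx+Dg(x)=0$.

The vector of signed maximal minors of $\Xi$ is polynomial in $A$. It is nonzero exactly when $\operatorname{rank}\Xi=N-1$, and it then spans $\ker\Xi$. Let $\xi(A)$ be its state component. Consider two conditions.

- **(G1)** The map $U\to\mathbb R^m/Z$ given by $x\mapsto C_x(Ax+Bg(x))$ is injective.
- **(G2)** The matrix $[B,\ AB,\dots,A^{k+1}B,\ \xi(A)]$ has full column rank.

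Each is a full-rank condition on a matrix that is polynomial in $A$. Each is therefore generic as soon as it holds for one $A$.

*Step 1: (G1) is generic.* Since $C$ has rank $m$, the matrix $C_x$ maps $\mathbb R^n$ onto $\mathbb R^m/Z$. This quotient has the same dimension as $U$. The restriction of $A$ to $U$ is arbitrary, so it can be chosen to make the map invertible.

*Step 2: (G2) is generic.* Choose $H\in\mathbb R^{n\times m}$ with
$$\operatorname{rank}[B,\ H]=2m,\qquad\operatorname{rank}\,C'(H;I)=m-1 .$$
The first condition is generic because $n>2m$. The second is generic because graphs of matrices are dense among $m$-dimensional subspaces, and transversality to $\ker C'$ is a nonempty open condition. Let $\bar u$ span the kernel of $C'(H;I)$.

Put $F_0=B$. Since $n\ge(k+2)m+1$ and $H\bar u\notin\operatorname{Im}B$, generic matrices $F_1,\dots,F_{k+1}\in\mathbb R^{n\times m}$ make both
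$$[H,F_0,\dots,F_k]\qquad\text{and}\qquad[F_0,\dots,F_{k+1},H\bar u]$$
injective. Hence there is an invertible $\hat A$ with $\hat AH=-F_0$ and $\hat AF_j=F_{j+1}$ for $0\le j\le k$.

Set $A=\hat A-I$. Then $\ker[\,A+I,\ B\,]=\{(Hu;u):u\in\mathbb R^m\}$, so $\ker\Xi$ is spanned by $(H\bar u;\bar u)$. Also
$$\operatorname{Im}[B,\dots,A^{k+1}B]=\operatorname{Im}[F_0,\dots,F_{k+1}].$$
Thus (G2) holds for this $A$.

*Step 3: (G1) and (G2) imply exposure.* Condition (G2) gives (E1), with $x_*$ proportional to $\xi(A)$. Let $w(s)=\sum_j(x_j;u_j)s^j$ solve the equation in (E2). Comparing coefficients gives
$$\gamma x_*=-(Ax_0+Bu_0),\qquad x_{j-1}=Ax_j+Bu_j\quad(j\ge1),$$
$$C_xx_j+Du_j=0\quad(j\ge k).$$

Suppose that $j\ge k+1$ and $x_j\in S$. Then $x_j\in U$ and $u_j-g(x_j)\in\ker D$. Consequently,
$$C_x(Ax_j+Bg(x_j))=-Du_{j-1}-C_xB\big(u_j-g(x_j)\big)\in Z .$$
By (G1), $x_j=0$. It follows that $u_j\in\ker D$ and $x_{j-1}=Bu_j\in S$.

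Since $x_j=0$ for large $j$, downward induction gives $x_j=0$ for all $j\ge k+1$. Injectivity of $B$ then gives $u_j=0$ for $j\ge k+2$. Unrolling the recursion yields
$$\gamma x_*+\sum_{j=0}^{k+1}A^jBu_j=0 .$$
By (G2), $\gamma$ and all $u_j$ vanish. Then all $x_j$ vanish, and $y=Cw=0$. This proves (E2). ∎

## References

Andrieu, V., Praly, L., Astolfi, A., 2008. Homogeneous approximation, recursive observer design, and output feedback. *SIAM J. Control Optim.* 47, 1814–1850.

Bingöl, Ö., 2026. From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures. arXiv:2610.11964.

Coron, J.-M., Grüne, L., Worthmann, K., 2020. Model predictive control, cost controllability, and homogeneity. *SIAM J. Control Optim.* 58, 2979–2996.

Francis, B.A., 1979. The optimal linear-quadratic time-invariant regulator with cheap control. *IEEE Trans. Automat. Control* 24, 616–621.

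Grimm, G., Messina, M.J., Tuna, S.E., Teel, A.R., 2005. Model predictive control: For want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automat. Control* 50, 546–558.

Haddad, W.M., L'Afflitto, A., 2016. Finite-time stabilization and optimal feedback control. *IEEE Trans. Automat. Control* 61, 1069–1074.

Hautus, M.L.J., Silverman, L.M., 1983. System structure and singular control. *Linear Algebra Appl.* 50, 369–402.

Jiménez-Rodríguez, E., Sánchez-Torres, J.D., Loukianov, A.G., 2017. On optimal predefined-time stabilization. *Int. J. Robust Nonlinear Control* 27, 3620–3642.

John, F., 1948. Extremum problems with inequalities as subsidiary conditions. In: *Studies and Essays Presented to R. Courant on his 60th Birthday*. Interscience, pp. 187–204.

Kwakernaak, H., Sivan, R., 1972. The maximally achievable accuracy of linear optimal regulators and linear optimal filters. *IEEE Trans. Automat. Control* 17, 79–86.

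Lévine, J., Nguyen, D.V., 2003. Flat output characterization for linear systems using polynomial matrices. *Systems Control Lett.* 48, 69–75.

Polyakov, A., 2012. Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Trans. Automat. Control* 57, 2106–2110.

Seidman, T.I., 1988. How violent are fast controls? *Math. Control Signals Systems* 1, 89–95.

Vrabie, D., Lewis, F.L., 2009. Neural network approach to continuous-time direct adaptive optimal control for partially unknown nonlinear systems. *Neural Networks* 22, 237–246.

Vu, T.D., 2026. Predefined-time integral reinforcement learning for unknown nonlinear systems via inverse-optimal design. arXiv:2610.12103.

Weng, W., Chitour, Y., Mason, P., 2026a. Finite-time stabilization of linear systems via optimal control. arXiv:2607.22191.

Weng, W., Chitour, Y., Mason, P., 2026b. An optimal control approach to finite-time stabilization of linear systems. arXiv:2610.13451.

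Westenbroek, T., Siththaranjan, A., Sarwari, M., Tomlin, C.J., Sastry, S.S., 2022. On the computational consequences of cost function design in nonlinear optimal control. arXiv:2204.01986.
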